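\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\TT}{\mathcal{T}^\alpha}

\title{On robust stopping times with short windows\\ for detecting changes in distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent observations $X_1,X_2,\ldots$ arrive one at a time, and at an unknown moment $\theta$ their density switches from a known $p_0$ to a known $p_1$. Let $\mu_1=K(p_1,p_0)$ and $\mu_0=K(p_0,p_1)$ be the Kullback--Leibler numbers. Golubev and Safarian gave a stopping time with false alarm probability at most $\alpha$ for all $\theta$ and delay about $\log\theta/\mu_1$. We ask how much of the past such a stopping time has to keep. It may use the clock, the last $w$ observations, and a register with $m$ values. Its delay, given no false alarm, is averaged over $\theta\le N$, and $N\to\infty$.

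Assuming $\mu_0<\infty$ and Cram\'er's condition, we prove matching lower and upper bounds. Without a register the critical window is $\log\theta/\mu_1$, and we find the optimal delay below, at, and above this point. A single bit moves the critical window down to $\log\log\theta/\mu_0$, and we find the exact constant in the delay above it. For every fixed $m\ge2$, if $\mu_1w/\log\theta\to c\in[0,1]$ and $w/\log\log\theta\to\infty$, the optimal delay is
\[
\Bigl[1+\frac{1-c}{2(m-1)}+o(1)\Bigr]\frac{\log N}{\mu_1}.
\]
The same factor is the exact loss relative to the Bayes delay under a diffuse geometric prior.
\end{abstract}

\section{Introduction}
Independent observations $X_1,X_2,\ldots\in\mathbb R^d$ arrive one at a time. Those preceding an unknown moment $\theta\in\mathbb Z^+$ have a known density $p_0$, and the others have a known density $p_1\ne p_0$. We write $\PP_\theta$, $\EE_\theta$ for the corresponding law and expectation; $\theta=\infty$ means that there is no change. As in \cite{GS}, a stopping time $\tau$ is described by its
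\begin{itemize}
\item \emph{false alarm probability} $\alpha(\theta;\tau)=\PP_\theta\{\tau<\theta\}$;
\item \emph{average detection delay} $\Delta(\theta;\tau)=\EE_\theta(\tau-\theta)_+$.
\end{itemize}
Fix $\alpha\in(0,1)$. We call $\tau$ \emph{robust} if $\alpha(\theta;\tau)\le\alpha$ for all $\theta$, that is, if $\PP_\infty\{\tau<\infty\}\le\alpha$. Since a false alarm contributes zero to $\Delta$, we mostly work with
\[
D(\theta;\tau)=\frac{\Delta(\theta;\tau)}{1-\alpha(\theta;\tau)},\qquad
\bar D(N;\tau)=\frac1N\sum_{\theta=1}^N D(\theta;\tau),
\]
and return to $\Delta$ in Theorem \ref{th4}.

Let $Z_i=\log[p_1(X_i)/p_0(X_i)]$, $K(p,q)=\int p\log(p/q)$, $\mu_1=K(p_1,p_0)$ and $\mu_0=K(p_0,p_1)$. Throughout the paper we assume that
\begin{equation}\label{cond}
\mu_0<\infty\quad\text{and}\quad\int p_1^{1+\delta}p_0^{-\delta}<\infty\ \text{ for some }\delta>0.
\end{equation}
Then the two laws are equivalent, and under $\PP_1$ the variable $Z_1$ has exponential moments near zero and a variance $\sigma^2>0$. Put
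\[
I(z)=\sup_{a\in\mathbb R}\bigl[az-\log\EE_1{\rm e}^{aZ_1}\bigr],\qquad n_k=\frac{\log k}{\mu_1}.
\]

Golubev and Safarian \cite{GS} stop when the CUSUM statistic $\max_{j\le k}\sum_{i=j}^kZ_i$ reaches a threshold $t(k)$, which is $\log(k/\alpha)$ plus a sum of iterated logarithms. With a suitable additive constant, their thresholds are nondecreasing and satisfy
\[
\sum_{k\ge1}{\rm e}^{-t(k)}\le\alpha,\qquad t(k)=\log k+O(\log\log k),\qquad t(2k)=t(k)+O(1).
\]
We fix any such $t$. Once the overshoot is accounted for, their argument gives
\begin{equation}\label{GSbound}
\Delta(\theta;\tau)\le D(\theta;\tau)\le \frac{t(\theta)}{\mu_1}+O(1).
\end{equation}
The same false alarm constraint was studied by Borovkov \cite{Bor} and Tartakovsky \cite{Tar}, and recent lower bounds are given in \cite{HV,SR}. It is known that the logarithmic growth in \eqref{GSbound} cannot be avoided.

The rule of \cite{GS} carries a real number that may depend on the whole past. Our goal is to find how far this can be reduced. Let $m\ge1$, let $w:\mathbb Z^+\to\mathbb Z^+$ be nondecreasing, and let $\xi_k$ be independent uniform variables, independent of the data. Consider the recursions
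\begin{equation}\label{rec}
U_k=f_k\bigl(U_{k-1};X_{k-w(k)+1},\ldots,X_k;\xi_k\bigr)\in\{0,\ldots,m-1\}\cup\{\dagger\},
\end{equation}
where $U_0=0$, the $f_k$ are arbitrary measurable maps, and nonpositive indices are omitted. Denote by $\TT(m,w)$ the class of robust stopping times of the form $\tau=\min\{k:U_k=\dagger\}$. We study the problem
\[
\bar D(N;\tau)\rightarrow\min_\tau\quad\textbf{subject to}\quad\tau\in\TT(m,w),\qquad N\to\infty .
\]
Recursion \eqref{rec} contains the two standard ways of limiting memory, which we recall first.

\subsection{A sliding window approach}
For $m=1$ the decision depends only on the clock and the latest observations. Such rules go back to moving average charts and to Willsky and Jones \cite{WJ}. Lai \cite{Lai95,Lai98} showed, under run length and local false alarm constraints, that they can be first-order optimal once the window is somewhat longer than the optimal delay. Slepian's process $W(r+1)-W(r)$, where $W$ is a Wiener process, is a familiar approximation to moving sums \cite{NZ}, and the law of its first passage time was found in \cite{Slepian,Shepp}. These works analyse particular statistics. They do not say what the best rule can do with a shorter window.

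\subsection{A finite state approach}
For $w=1$ recursion \eqref{rec} is a finite automaton with a clock; see the survey \cite{BOS}. Cover \cite{Cover} showed that four states separate two simple hypotheses with vanishing error, by watching for long runs in blocks prescribed by the clock. Koplowitz \cite{Kop} reduced four to three. Tay, Tsitsiklis and Win \cite{TTW} proved that with two states the Bayes error cannot decay exponentially. In these works each observation is read once. When windows overlap, $U_k$ is no longer a Markov chain, and other arguments are needed.

\section{Robust stopping times with short windows}
Let $d(N)$ be an expression containing an $o(1)$. We say that \emph{the optimal delay in $\TT(m,w)$ is $d(N)$} if, as $N\to\infty$, every $\tau$ in this class has $\bar D(N;\tau)\ge d(N)$, and some $\tau$ in it, not depending on $N$, has $\bar D(N;\tau)\le d(N)$.

We begin with $m=1$. The truncated version of the rule in \cite{GS} is
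\[
\widetilde\tau_w=\min\Bigl\{k:\max_{k-w(k)<j\le k}\sum_{i=j}^kZ_i\ge t(k)\Bigr\}.
\]
It is robust, since by Doob's inequality the event at time $k$ has $\PP_\infty$-probability at most ${\rm e}^{-t(k)}$. Define
\[
T_x=\inf\{r\ge0:W(r+1)-W(r)\ge-x\},
\]
and note that $0<\EE T_x<\infty$ for all real $x$.

\begin{thm}\label{th1}
Assume \eqref{cond} and let $m=1$.
\begin{enumerate}
\item[(a)] If $w(k)/n_k\to c\in(0,1)$, the optimal delay is $N^{\rho+o(1)}$, where
\[
\rho=1-cz_c/\mu_1\in(0,1),\qquad z_c=\max\{z\ge\mu_1:z+I(z)\le\mu_1/c\}.
\]
\item[(b)] If $w(k)=n_k+(x+o(1))\sigma\sqrt{n_k}/\mu_1$ with $x\in\mathbb R$, the optimal delay is
\[
[1+\EE T_x+o(1)]\,n_N .
\]
\item[(c)] Let $w(k)=n_k+(\sigma/\mu_1)\sqrt{(2\beta+o(1))n_k\log n_k}$. If $0<\beta<1$, the optimal delay is $n_N+n_N^{1-\beta+o(1)}$, so that no stopping time in the class satisfies \eqref{GSbound}. If $\beta>1$, then $\widetilde\tau_w$ satisfies \eqref{GSbound}.
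\end{enumerate}
In (b) and (c) the optimal delay is attained by $\widetilde\tau_w$.
\end{thm}

Thus a window alone must be about as long as the delay itself. With a register, an exponentially shorter window is enough. The next construction uses Cover's idea of runs in prescribed blocks.

\medskip\noindent\textbf{The counter rule.} No alarm is raised before time $2^{j_0}$, where $\sum_{j\ge j_0}j^{-2}\le\alpha$. For each epoch $[2^j,2^{j+1})$, $j\ge j_0$, choose an integer $v\le w(2^j)$ and a real $z$. Cut the epoch into blocks of length $v$, ignoring the remainder. Call a block \emph{good} if the sum of the $Z_i$ over it exceeds $vz$, and \emph{bad} otherwise. Choose $g>0$ with $\PP_\infty\{\text{good}\}\le{\rm e}^{-g}$. Put $u=\lfloor w(2^j)/v\rfloor$, and let $h$ be the least positive integer for which
\[
R\stackrel{\rm def}{=}u+(m-1)h\ge g^{-1}\log(j^22^j).
\]
The register is a counter:
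\begin{itemize}
\item it is set to zero at the start of the epoch and after each bad block;
\item after every $h$-th block it is increased by one, provided that the epoch has had at least $u$ blocks and the last $u$ are good;
\item the alarm is raised when it would reach $m$.
\end{itemize}
So the rule stops at the first block whose number is divisible by $h$ and which completes a run of $R$ good blocks. The false alarm probability in the epoch is at most $2^j{\rm e}^{-Rg}\le j^{-2}$. Hence the rule belongs to $\TT(m,w)$.

\begin{thm}\label{th2}
Assume \eqref{cond} and fix $m\ge2$. If $w(k)/n_k\to c\in[0,1]$ and $w(k)/\log\log k\to\infty$, then the optimal delay is
\[
\Bigl[1+\frac{1-c}{2(m-1)}+o(1)\Bigr]n_N ,
\]
and it is attained by a counter rule.
\end{thm}

For one bit we can also treat windows of order $\log\log k$. Let $p_s$, $s\in[0,1]$, be the density proportional to $p_0^{1-s}p_1^s$. As $s$ goes from $0$ to $1$, $K(p_s,p_0)$ increases from $0$ to $\mu_1$ and $K(p_s,p_1)$ decreases from $\mu_0$ to $0$, both continuously and strictly.

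\begin{thm}\label{th3}
Assume \eqref{cond}. Let $m=2$ and $w(k)/\log\log k\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\kappa>1/\mu_0$, let $s_\kappa$ solve $K(p_s,p_1)=1/\kappa$. The optimal delay is
\[
\Bigl[\frac32+o(1)\Bigr]\frac{\log N}{K(p_{s_\kappa},p_0)} .
\]
\item[(b)] If $\kappa\le1/\mu_0$, then $\bar D(N;\tau)/\log N\to\infty$ for every $\tau\in\TT(2,w)$. If in addition $\PP_1\{Z_1<-1/\kappa\}>0$, the optimal delay is
\[
(\log N)^{\kappa I(-1/\kappa)+o(1)}.
\]
\end{enumerate}
Both optimal delays are attained by counter rules.
\end{thm}

So one bit replaces the critical window $\log\theta/\mu_1$ by $\log\log\theta/\mu_0$. The divergence is reversed because the window now serves to refute a suspected change. The function in Theorem \ref{th3}(a) is Hoeffding's error exponent \cite{Hoef}, and $\rho$ in Theorem \ref{th1}(a) comes from the strong converse exponent of Han and Kobayashi \cite{HK}.

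\medskip\noindent\textbf{Example.} For a shift of a Gaussian mean, $\mu_0=\mu_1=\mu$ and $I(z)=(z-\mu)^2/(4\mu)$. Omitting the $o(1)$ terms, we obtain:
\begin{center}
\begin{tabular}{lll}
register & window & optimal delay\\ \hline
none & $c\log k/\mu$, \ $0<c<1$ & $N^{(1-\sqrt c)^2}$\\
one bit & $c\log k/\mu$, \ $0<c\le1$ & $\frac{3-c}{2}\,\log N/\mu$\\
one bit & $c\log\log k/\mu$, \ $c>1$ & $\frac32(1-c^{-1/2})^{-2}\log N/\mu$\\
one bit & $c\log\log k/\mu$, \ $0<c\le1$ & $(\log N)^{(1+c)^2/(4c)}$
\end{tabular}
\end{center}

\noindent\textbf{Remark.} We do not determine the optimal delay for $m\ge3$ and $w(k)=O(\log\log k)$, and we do not decide the boundary case $\beta=1$ of Theorem \ref{th1}(c).

\medskip
Finally, suppose, as in \cite{GS}, that $\PP\{\theta=k\}=\gamma(1-\gamma)^{k-1}$. Let $\Delta_\gamma^\alpha$ be the Bayes delay \cite{Shir}, that is, the infimum of $\EE\Delta(\theta;\tau)$ over all randomized stopping times with $\EE\alpha(\theta;\tau)\le\alpha$. These may depend on $\gamma$ and have unlimited memory.

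\begin{thm}\label{th4}
In each case of Theorems \ref{th1}--\ref{th3} in which the optimal delay has the form $[C+o(1)]n_N$,
\[
\min_{\tau\in\TT(m,w)}\ \limsup_{\gamma\to0}\frac{\EE\Delta(\theta;\tau)}{\Delta_\gamma^\alpha}=C .
\]
\end{thm}

\appendix
\section{Appendix}
Let $S_j$ be a random walk with $S_0=0$ whose steps have the $\PP_1$-law of $Z_1$, and let
\[
\nu_w(b)=\min\{j\ge1:S_j-S_{(j-w)_+}\ge b\},\qquad w\le\infty .
\]
We use three classical facts, all valid under \eqref{cond}.
\begin{itemize}
\item[(F1)] (Cram\'er--Chernoff, \cite[Section 2.2]{DZ}.) For $z\ge\mu_1$ we have $\PP\{S_j\ge wz\}\le{\rm e}^{-wI(z)}$ for all $j\le w$, and $w^{-1}\log\PP\{S_w\ge wz\}\to-I(z)$. For $z\le\mu_1$ we have $w^{-1}\log\PP\{S_w\le wz\}\to-I(z)$.
\item[(F2)] (Moderate deviations, \cite[Section 3.7]{DZ}.) If $y\to\infty$ and $y=o(\sqrt w)$, then $\log\PP\{S_w<w\mu_1-y\sigma\sqrt w\}\sim-y^2/2$.
\item[(F3)] (Wald's identity and Lorden's bound \cite{Lorden}.) Uniformly in $b\ge0$, $\EE\nu_\infty(b)=b/\mu_1+O(1)$.
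\end{itemize}
Below, $\mathcal F_k$ is generated by $(X_i,\xi_i)$, $i\le k$.

\begin{lemma}\label{attempts}
Let $d(k)=C(\log k)^a$ with $a>0$, or $d(k)=k^a$ with $0<a<1$. Suppose that
$\PP_\theta\{\tau<k+d(k)\mid\mathcal F_{k-1}\}\ge p>0$
for all large $k$ and all $\theta\le k$. Then $\EE_\theta[(\tau-k)_+\mid\mathcal F_{k-1}]=O(d(k))$ as $k\to\infty$, uniformly in $\theta\le k$.
\end{lemma}
\begin{proof}
Put $k_0=k$ and $k_{i+1}=k_i+\lceil d(k_i)\rceil$. The expectation is at most $\sum_i(1-p)^i\lceil d(k_i)\rceil$. It remains to note that $d(k_{i+1})/d(k_i)\to1$ uniformly in $i$ as $k\to\infty$.
\end{proof}

\begin{lemma}\label{moving}
Let $w\to\infty$ and $\nu=\nu_w(b)$.
\begin{enumerate}
\item[(i)] If $w\mu_1-b=(x+o(1))\sigma\sqrt w$, then $\EE\nu/w\to1+\EE T_x$.
\item[(ii)] If $w\mu_1-b=\sigma\sqrt{(2\beta+o(1))w\log w}$ with $\beta>0$, then
\[
\EE\nu=b/\mu_1+O(1)+w^{1-\beta+o(1)}.
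\]
\end{enumerate}
\end{lemma}
\begin{proof}
Sums over disjoint windows are independent, so
\begin{equation}\label{tail}
\PP\{\nu>iw\}\le\PP\{S_w<b\}^i,\qquad i=1,2,\ldots
\end{equation}

(i) By the theorems of Donsker and Skorokhod we may assume that $(S_j-j\mu_1)/(\sigma\sqrt w)=W(j/w)+o(1)$ almost surely, uniformly for bounded $j/w$. Then $[S_j-S_{(j-w)_+}-b]/(\sigma\sqrt w)$ equals
\begin{align*}
&W(j/w)+x-(w-j)\mu_1/(\sigma\sqrt w)+o(1)&&\text{for } j\le w,\\
&W(j/w)-W(j/w-1)+x+o(1)&&\text{for } j\ge w.
\end{align*}
The first line gives $\liminf\nu/w\ge1$, and shows that eventually $\nu>w$ if $W(1)<-x$. The second then gives $\nu/w\to1+T_x$, unless $\max_{r\le r_0}[W(r+1)-W(r)]=-x$ for some rational $r_0\ge0$.

Adding a linear drift to $W$ shifts this maximum by a constant. By the Cameron--Martin theorem, all translates of its law are therefore equivalent, and so the law has no atoms. Thus the exceptional event is null. Uniform integrability follows from \eqref{tail}.

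(ii) Since $\min(\nu,w)=\min(\nu_\infty,w)$, where $\nu_\infty=\nu_\infty(b)$,
\[
\EE\nu=\EE\nu_\infty-\EE(\nu_\infty-w)_++\EE(\nu-w)_+ .
\]
By (F2), $\PP\{S_w<b\}=w^{-\beta+o(1)}$. All moments of $(b-S_w)/\sqrt{w\log w}$ are bounded. So the Markov property, (F3) and H\"older's inequality give
\[
\EE(\nu_\infty-w)_+\le C\,\EE[1+b-S_w;\,S_w<b]\le w^{1/2-\beta+o(1)}.
\]
By \eqref{tail}, $\EE(\nu-w)_+\le w^{1-\beta+o(1)}$.

For the reverse bound let $h=\lfloor w/\log^2w\rfloor$. We have $\nu>w+h$ as soon as
\[
S_w<b-\sqrt w,\qquad\max_{j\le w}(S_j-S_w)\le\sqrt w,\qquad\max_{j\le h}(S_{w+j}-S_w-S_j)\le\sqrt w .
\]
The first event has probability $w^{-\beta+o(1)}$. By Doob's inequality the second fails with probability at most ${\rm e}^{-\sqrt w}$, because $\EE_1{\rm e}^{-Z_1}=1$. The third concerns a symmetric walk with exponential moments, and fails with probability at most $\exp(-c'\log^2w)$ for some $c'>0$. Hence $\EE(\nu-w)_+\ge h\,w^{-\beta+o(1)}$, and (F3) completes the proof.
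\end{proof}

\begin{lemma}\label{lower1}
Let $\tau\in\TT(1,w)$, $\bar w=w(2N)$, $\ell\le N$ and $b\in\mathbb R$. Then
\[
\bar D(N;\tau)\ge\EE\min\{\nu_{\bar w}(b),\ell\}-1-C_\alpha\frac{\ell^2\bar w\,{\rm e}^b}{N},\qquad C_\alpha=\frac{-\log(1-\alpha)}{1-\alpha}.
\]
\end{lemma}
\begin{proof}
Let $A_k$ be the event that $f_k$ maps the only state to $\dagger$. For $k\le2N$ in one residue class modulo $\bar w$ these events are independent, and with $\PP_\infty$-probability at least $1-\alpha$ none of them occurs. Hence
\begin{equation}\label{sumA}
\sum_{k\le2N}\PP_\infty(A_k)\le-\bar w\log(1-\alpha).
\end{equation}
Fix $\theta\le N$ and take $S_j=Z_\theta+\dots+Z_{\theta+j-1}$. At time $k=\theta+j-1$, the likelihood ratio of $\PP_\theta$ to $\PP_\infty$ on the last $\bar w$ observations is $\exp(S_j-S_{(j-\bar w)_+})$. It is less than ${\rm e}^b$ if $j<\nu_{\bar w}(b)$. Therefore
\[
\PP_\theta\bigl\{1\le\tau-\theta+1<\min(\nu_{\bar w}(b),\ell)\bigr\}\le{\rm e}^b\sum_{k=\theta}^{\theta+\ell-1}\PP_\infty(A_k).
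\]
Since $\nu_{\bar w}(b)$ is independent of $\{\tau\ge\theta\}$,
\[
D(\theta;\tau)\ge\EE\min\{\nu_{\bar w}(b),\ell\}-1-\frac{\ell\,{\rm e}^b}{1-\alpha}\sum_{k=\theta}^{\theta+\ell-1}\PP_\infty(A_k).
\]
Now average over $\theta$ and use \eqref{sumA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(a) Since $I(z)>0$ for $z>\mu_1$, we have $\mu_1\le z_c<\mu_1/c$, so $0<\rho<1$. Take $z>z_c$ and $0<a<1-cz/\mu_1$. Apply Lemma \ref{lower1} with $b=\bar wz$ and $\ell=\lfloor N^a\rfloor$; its last term is $o(\ell)$. As $I(z)>\mu_1/c-z$, (F1) gives
$\PP\{\nu_{\bar w}(b)\le\ell\}\le\ell\,{\rm e}^{-\bar wI(z)}\to0$.
Hence $\bar D(N;\tau)\ge(1-o(1))N^a$, where $a$ can be arbitrarily close to $\rho$.

For the upper bound, let $B_k$ be the event that the sum of the $Z_i$ over the window is at least $w(k)z_c$. Stop at time $k\ge k_0$ if $B_k$ occurs and $\xi_k\PP_\infty(B_k)\le1/(k\log^2k)$. This rule is robust for large $k_0$. If the window lies after the change, then $\PP_\theta(B_k)\ge{\rm e}^{w(k)z_c}\PP_\infty(B_k)$. By (F1), the stopping condition then holds with probability at least
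\[
\min\Bigl\{\PP_\theta(B_k),\frac{{\rm e}^{w(k)z_c}}{k\log^2k}\Bigr\}\ge k^{-\rho+o(1)}.
\]
Using disjoint windows, we see that Lemma \ref{attempts} applies with $d(k)=k^a$ for every $a\in(\rho,1)$. Thus $D(\theta;\tau)\le\theta^{\rho+o(1)}$.

(b), (c) Apply Lemma \ref{lower1} with $\ell=\lfloor\log^2N\rfloor$ and $b=\log N-6\log\log N$. By \eqref{tail}, truncation at $\ell$ costs $o(1)$. So every $\tau\in\TT(1,w)$ has
\[
\bar D(N;\tau)\ge\EE\nu_{w(2N)}(\log N-6\log\log N)-O(1).
\]
Next let $\nu=\nu_{w(\theta)}(t(2\theta))$ be computed from $Z_\theta,Z_{\theta+1},\ldots$ If $\nu\le\theta$, then $\widetilde\tau_w<\theta+\nu$. Lemma \ref{attempts} applies to $\widetilde\tau_w$ with $d(k)=C\log k$, since $\PP\{S_{w(k)}\ge t(2k)\}$ stays away from zero. Using it at $k=2\theta$, together with \eqref{tail}, we get
\[
D(\theta;\widetilde\tau_w)\le\EE\nu+\PP\{\nu>\theta\}\,O(\log\theta)=\EE\nu_{w(\theta)}(t(2\theta))+o(1).
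\]
Lemma \ref{moving}, applied to the last two displays, gives all the assertions.
\end{proof}

For $m\ge2$ the lower bounds have two parts. We first show that an alarm within $\ell$ steps of the change is unlikely. We then show that a register with $m$ values cannot measure $\ell$ steps accurately. Write
\[
E_\theta=\{\theta\le\tau<\theta+\ell\}.
\]
The usual change of measure (see \cite{Lai98}) gives, for every stopping time and every $\epsilon>0$,
\begin{equation}\label{lai}
\PP_\theta(E_\theta)\le\PP\{S_\ell>(1+\epsilon)\ell\mu_1\}+{\rm e}^{(1+\epsilon)\ell\mu_1}\PP_\infty(E_\theta).
\end{equation}
The next lemma is the second part.

\begin{lemma}\label{merge}
Let $m\ge2$, $\tau\in\TT(m,w)$, $\ell=\ell_N\to\infty$ and $\ell=N^{o(1)}$. Suppose that for some $\epsilon'>0$, uniformly in $\theta\le N$,
\begin{equation}\label{early}
\PP_\theta(E_\theta)\le o(1)+N^{1-\epsilon'}\PP_\infty(E_\theta).
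\end{equation}
Then, with $\bar w=w(2N)$,
\[
\bar D(N;\tau)\ge(1-o(1))\Bigl[\ell+\frac{(\ell-\bar w)_+}{2(m-1)}\Bigr].
\]
\end{lemma}
\begin{proof}
Take independent samples $(X_i^0)$ from $p_0$ and $(X_i^1)$ from $p_1$. For every $\theta\le\infty$, run \eqref{rec} on $X_1^0,\ldots,X^0_{\theta-1},X^1_\theta,X^1_{\theta+1},\ldots$, always with the same $\xi_k$. Let $\tau_\theta$ be the resulting stopping time, and put
\[
G=\{\theta\le N:\tau_\theta\ge\theta+\ell\}.
\]
Since $\sum_\theta\PP_\infty(E_\theta)\le\ell$, \eqref{early} gives $\sum_{\theta\le N}\PP_\theta(E_\theta)=o(N)$. On the event $\{\tau_\infty=\infty\}$, of probability $q\ge1-\alpha$, we have $\tau_\theta\ge\theta$ for all $\theta$. Hence $|G|=N-o(N)$ with probability at least $q-o(1)$.

Split $G$ into classes according to the value of $\min(\tau_\theta,N+\ell)$. Suppose there are $r$ classes, and that class $i$ has value $t_i$, size $g_i$ and least element $\theta_i$. Its members are distinct integers not exceeding $t_i-\ell$. Therefore $t_i-\theta_i\ge\ell+g_i-1$, and
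\begin{equation}\label{sumdelay}
\sum_{\theta\in G}(\tau_\theta-\theta)\ge\sum_{i=1}^r\Bigl[\ell g_i+\frac{g_i(g_i-1)}2\Bigr]\ge(\ell-1)|G|+\frac{|G|^2}{2r}.
\end{equation}

Suppose that $\ell>\bar w$, and consider the integer intervals $J_i=[\theta_i+\bar w-1,t_i)$. At a time $k\in J_i$ the run with change-point $\theta_i$ has not stopped, and all its later windows up to time $N+\ell$ consist of the variables $X^1$. If $k\in J_i\cap J_{i'}$ and the two runs have the same state at time $k$, then they agree up to time $N+\ell$. This forces $t_i=t_{i'}$, that is, $i=i'$. So each $k$ lies in at most $m$ of the intervals. As $|J_i|\ge\ell-\bar w+g_i$,
\[
r(\ell-\bar w)+|G|\le m(N+\ell).
\]
Thus, whether or not $\ell>\bar w$, the right side of \eqref{sumdelay} is at least
\[
(\ell-1)|G|+\frac{(\ell-\bar w)_+\,|G|^2}{2[m(N+\ell)-|G|]}.
\]
Taking expectations, we obtain
\[
\frac1N\sum_{\theta\le N}\Delta(\theta;\tau)\ge(q-o(1))\Bigl[\ell+\frac{(\ell-\bar w)_+}{2(m-1)}\Bigr].
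\]
Since $1-\alpha(\theta;\tau)\to q$, the lemma follows.
\end{proof}

For one bit, \eqref{lai} can be improved. Almost all post-change observations can be replaced by observations from $p_s$ without losing the alarm.

\begin{lemma}\label{replace}
Fix $s\in[0,1)$ and $\epsilon>0$. Let $\tau\in\TT(2,w)$, $\ell\ge2$, $\bar w\ge w(\theta+\ell)$ and $\lambda\ge1$. For independent $X_i'$ with density $p_s$, put
\[
\eta=\max_{j\le\bar w}\PP\Bigl\{\prod_{i=1}^j\frac{p_s(X_i')}{p_1(X'_i)}>\lambda\Bigr\},\qquad L=12\lambda\bar w\log\ell+4\eta\ell .
\]
Then
\[
\PP_\theta(E_\theta)\le\delta_\ell+\exp\bigl\{(1+\epsilon)\ell K(p_s,p_0)+CL\bar w\log\ell\bigr\}\PP_\infty(E_\theta),
\]
where the constant $C$ and the sequence $\delta_\ell\to0$ depend only on $p_0,p_1,s,\epsilon$.
\end{lemma}
\begin{proof}
Let $X$ have law $\PP_\theta$ and be independent of $X'$. Cut $[\theta,\theta+\ell)$ into blocks of length $\bar w$; the last may be shorter. For a set $B$ of blocks, let $X^B$ equal $X$ before $\theta$ and on the blocks of $B$, and equal $X'$ on the other blocks.

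Given its window and $\xi_k$, step $k$ of \eqref{rec} is a map $\{0,1\}\to\{0,1,\dagger\}$. Denote it by $F_k$ for $X$, and by $F_k^B$ for $X^B$ with the same $\xi_k$. A window meets at most two blocks, so $F_k^B$ depends on $B$ through at most two membership indicators. Call a map \emph{regular} if it is a permutation of $\{0,1\}$. Call a step $k\in[\theta+\bar w,\theta+\ell)$ \emph{risky} if $F_k^B$ is irregular for some $B$.

\emph{Step 1: a stretch of regular maps contains few risky steps.}
Let $\pi_k$ be the probability that $F_k$ is irregular. Changing the measure in each of the at most four possible windows gives
\[
\PP\{k\text{ is risky}\}\le4(\lambda\pi_k+\eta).
\]
Steps in one residue class modulo $\bar w$ depend on disjoint sets of independent variables. Consider a fixed interval $J\subset[\theta+\bar w,\theta+\ell)$.

If $\sum_J\pi_k>3\bar w\log\ell$, the sum over some residue class exceeds $3\log\ell$. Then all $F_k$, $k\in J$, are regular with probability at most $\ell^{-3}$.

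Otherwise the number $Y$ of risky steps in $J$ has mean at most $L$. H\"older's inequality over the residue classes gives $\EE{\rm e}^{Y/\bar w}\le{\rm e}^{({\rm e}-1)L/\bar w}$. Hence $\PP\{Y>3L\}\le{\rm e}^{-L/\bar w}\le\ell^{-3}$.

There are at most $\ell^2$ intervals. So, on an event $\Omega_1$ of probability at least $1-1/\ell$, every interval on which all $F_k$ are regular contains at most $3L$ risky steps.

\emph{Step 2: on $\Omega_1\cap E_\theta$, some $X^B$ with $|B|\le7L$ also raises its alarm in $[\theta,\theta+\ell)$.}
Let $T$ be the alarm time for $X$. Let $T'$ be the last $k\in[\theta,T)$ with $F_k$ irregular, or $T'=\theta-1$ if there is none. Let $B_0$ consist of the first block and of the blocks meeting the windows at $T'$, at $T$, and at the risky steps between them. Then $|B_0|\le6L+5$. For every $B\supset B_0$ the maps at $T'$ and $T$ are unchanged, and all $F_k^B$ with $T'<k<T$ are regular.

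Let $\Pi(B)$ be the total number, modulo $2$, of transpositions in the two lists $(F_k^B)$ and $(F_k)$, $T'<k<T$. It is a polynomial of degree at most two over $\mathbb F_2$ in the indicators of the blocks outside $B_0$. It vanishes when all these indicators equal one. A polynomial of degree at most two that equals $1$ on all vectors with at most two nonzero coordinates is identically $1$. Hence there is $B\supset B_0$ with $\Pi(B)=0$ and $|B|\le|B_0|+2\le7L$.

Compare the runs on $X$ and $X^B$. They agree before time $\theta$. If $T'\ge\theta$, the irregular map $F_{T'}$ takes at most one value other than $\dagger$, and the run on $X$ takes that value. So in all cases the run on $X^B$ has either stopped in $[\theta,T']$, or has the same state at time $T'$ as the run on $X$. In the second case $\Pi(B)=0$ shows that the states agree at time $T-1$, and both runs stop at $T$.

\emph{Step 3: change of measure.}
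For a fixed $B$, the log-likelihood ratio of the law of $X^B$ to $\PP_\infty$, up to time $\theta+\ell-1$, is
\[
\Lambda_B=\sum_{i=\theta}^{\theta+\ell-1}\log\frac{p_s(X_i')}{p_0(X'_i)}+\sum_{i\in\bigcup B}V_i,\qquad V_i=Z_i+\log\frac{p_0(X'_i)}{p_s(X'_i)} .
\]
With probability tending to one, the first sum is at most $(1+\epsilon)\ell K(p_s,p_0)$; for $s=0$ it is zero. By \eqref{cond} and $\EE[p_0(X_i')/p_s(X_i')]=1$, the variable $V_i$ has a finite exponential moment of positive order. So $\max_iV_i\le C'\log\ell$ with probability tending to one. On the intersection $\Omega_2$ of these two events, all $B$ with $|B|\le7L$ satisfy
\[
\Lambda_B\le A\stackrel{\rm def}{=}(1+\epsilon)\ell K(p_s,p_0)+7C'L\bar w\log\ell .
\]
For a fixed $B$, the probability that $\Lambda_B\le A$ and that $X^B$ raises its alarm in $[\theta,\theta+\ell)$ is at most ${\rm e}^A\PP_\infty(E_\theta)$. There are at most $(\ell+1)^{7L}$ sets $B$ with $|B|\le7L$. By Step 2,
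\[
\PP_\theta(E_\theta)\le\PP(\Omega_1^c)+\PP(\Omega_2^c)+(\ell+1)^{7L}{\rm e}^A\PP_\infty(E_\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th2} and \ref{th3}]
For Theorem \ref{th2} take $\ell=\lfloor(1-\epsilon)n_N\rfloor$. Then \eqref{lai} gives \eqref{early}. Apply Lemma \ref{merge} and let $\epsilon\to0$.

For Theorem \ref{th3} we use Lemma \ref{replace} with $\bar w=w(2N)=(\kappa+o(1))\log\log N$ and $\lambda={\rm e}^{\bar wy}$. Take $s\in(0,1)$ and $y$ with $K(p_s,p_1)<y<1/\kappa$, and let
\[
\ell=\lfloor(1-\epsilon)\log N/K(p_s,p_0)\rfloor .
\]
Under $p_s$, the variable $\log(p_s/p_1)$ has mean $K(p_s,p_1)$ and exponential moments near zero. By Chernoff's inequality, $\eta$ is exponentially small in $\bar w$. Hence $L\le(\log N)^{1-\delta'}$ for some $\delta'>0$ and all large $N$, and $L\bar w\log\ell=o(\log N)$. So \eqref{early} holds, and Lemma \ref{merge} gives
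\[
\bar D(N;\tau)\ge\Bigl[\frac32-o(1)\Bigr]\frac{(1-\epsilon)\log N}{K(p_s,p_0)} .
\]
If $\kappa>1/\mu_0$, let $s\downarrow s_\kappa$ and $\epsilon\to0$. This proves the lower bound in (a). If $\kappa\le1/\mu_0$, let $s\downarrow0$. This proves the first assertion of (b). It also gives the lower bound on the exponent when $\kappa=1/\mu_0$, since $I(-\mu_0)=\mu_0$.

Let finally $\kappa<1/\mu_0$. Take $s=0$ and $\mu_0<y<1/\kappa$. The Cram\'er function of $Z_1$ under $p_0$ is $I(z)+z$, so $\eta\le{\rm e}^{-\bar w[I(-y)-y]}$. Take $\ell=\lfloor(\log N)^a\rfloor$ with $0<a<1+\kappa[I(-y)-y]$. Again $L\bar w\log\ell=o(\log N)$, so \eqref{early} holds and $\bar D(N;\tau)\ge(1-o(1))\ell$. As $I$ is lower semicontinuous, letting $y\uparrow1/\kappa$ allows every $a<\kappa I(-1/\kappa)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th2} and \ref{th3}]
Consider the counter rule, and let $\chi$ be the probability that a post-change block of epoch $j$ is bad. Suppose that, for some $a>0$,
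\begin{equation}\label{par}
R\chi\to0\quad\text{and}\quad vR=O(j^a)\qquad\text{as }j\to\infty .
\end{equation}
Any $R+h\le2R$ consecutive good blocks of one epoch force an alarm, whatever the earlier state. So Lemma \ref{attempts} applies with $d(k)=C(\log k)^a$, and $D(\theta;\tau)=O((\log\theta)^a)$.

Let $\theta$ lie in epoch $j$, outside its last $v(R+h+1)$ moments. Let $i$ be the number of the first block starting at or after $\theta$. Choose $r(\theta)\in\{0,\ldots,h-1\}$ so that $h$ divides $i+R-1+r(\theta)$. With probability at least $1-2R\chi$, independently of the past, the $R+r(\theta)$ blocks starting with block $i$ are good. On the complementary event we use Lemma \ref{attempts}. This gives
\[
D(\theta;\tau)\le v[R+r(\theta)+1]+o(j^a).
\]
The function $r(\theta)$ has period $hv$ and mean $(h-1)/2$. The excluded moments and the incomplete periods have a negligible effect on $\bar D$. Thus, if \eqref{par} holds with $a=1$,
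\begin{equation}\label{up}
\limsup_{N\to\infty}\frac{\bar D(N;\tau)}{\log N}\le\limsup_{j\to\infty}\frac{v(R+h/2+1)}{\log 2^j}.
\end{equation}

For $s\in(0,1)$ take $z=\int p_s\log(p_1/p_0)$. By Chernoff's inequality we may take $g=vK(p_s,p_0)$, and $\chi\le{\rm e}^{-vK(p_s,p_1)}$.

In Theorem \ref{th2} let $v=\min\{w(2^j),\lfloor\sqrt j\rfloor\}$. Then $v/\log j\to\infty$, so \eqref{par} holds with $a=1$. Moreover,
\[
\frac{vR}{\log2^j}\to\frac1{K(p_s,p_0)},\qquad
\frac{vh}{\log2^j}\to\frac1{m-1}\Bigl[\frac1{K(p_s,p_0)}-\frac c{\mu_1}\Bigr].
\]
As $s\uparrow1$, the right side of \eqref{up} tends to the required constant.

In Theorem \ref{th3}(a) let $v=w(2^j)$, so that $u=1$ and $h=R-1$, and take $s<s_\kappa$. Then $\chi\le j^{-1-\delta'}$ for some $\delta'>0$ and all large $j$, so \eqref{par} holds with $a=1$. The right side of \eqref{up} equals $3/[2K(p_s,p_0)]$, and we let $s\uparrow s_\kappa$.

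In Theorem \ref{th3}(b) let $v=w(2^j)$ and $z=-y$, where $y>1/\kappa$ and $\PP_1\{Z_1<-y\}>0$. Since $\PP_\infty\{\text{bad}\}\ge{\rm e}^{vy}\chi$, we may take $g={\rm e}^{vy}\chi$. Then
\[
R\chi\le2\chi+{\rm e}^{-vy}\log(j^22^j)\to0,
\]
and (F1) gives $vR=j^{1+\kappa[I(-y)-y]+o(1)}$. The convex function $I$ is finite, hence continuous, near $-1/\kappa$. So the exponent tends to $\kappa I(-1/\kappa)$ as $y\downarrow1/\kappa$.

In all three cases the parameter $s$ or $y$ may be chosen separately in each epoch. If it tends to its limit slowly enough, then $R\chi\to0$ still holds and the estimates of $vR$ and $vh$ hold with the limiting constants. This gives a single stopping time with the stated delay.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
The geometric law is a mixture of the uniform laws on $\{1,\ldots,N\}$ with weights $N\gamma^2(1-\gamma)^{N-1}$. Under these weights $\log N/\log(1/\gamma)\to1$ in mean. Since $\Delta\ge(1-\alpha)D$, every $\tau\in\TT(m,w)$ has
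\[
\EE\Delta(\theta;\tau)\ge[(1-\alpha)C-o(1)]\log(1/\gamma)/\mu_1 .
\]
The optimal rules in the cases considered do not use $\xi_1$. Use it to add an alarm at time $1$, with a probability that makes $\PP_\infty\{\tau<\infty\}=\alpha$. This leaves $D(\theta;\tau)$ unchanged for $\theta\ge2$, and now $1-\alpha(\theta;\tau)\to1-\alpha$. So the last bound is attained.

The same modification of $\widetilde\tau_w$, with a window as in Theorem \ref{th1}(c), shows that $\Delta_\gamma^\alpha\le[1-\alpha+o(1)]\log(1/\gamma)/\mu_1$. Conversely, let $\EE\alpha(\theta;\tau)\le\alpha$ and $\ell=\lfloor(1-\epsilon)\log(1/\gamma)/\mu_1\rfloor$. Averaging \eqref{lai} over the prior, and using $\sum_\theta\PP_\infty(E_\theta)\le\ell$, we get
\[
\EE\Delta(\theta;\tau)\ge\ell\bigl[1-\alpha-o(1)-\gamma\ell\,{\rm e}^{(1+\epsilon)\ell\mu_1}\bigr]=\ell[1-\alpha-o(1)]
\]
uniformly in $\tau$. Hence $\Delta_\gamma^\alpha\sim(1-\alpha)\log(1/\gamma)/\mu_1$, which completes the proof.
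\end{proof}

\end{document}
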